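# The Margin Sets the Scaling Exponent of a Data Point's Value

Claude

*Autonomous unpublished manuscript*

## Abstract

The amount by which one training example lowers a model's test loss has been observed to decay as a power of the dataset size, with an exponent that differs between examples. Existing theory assigns the same exponent to every example. We prove the law with a point-dependent exponent and identify that exponent. For cross-entropy training with weight decay on separable data, it is $1+\max(m,0)$, where $m$ is the margin that the maximum-margin classifier gives the example, normalized so that support vectors have margin one. For linear and kernel logistic regression we obtain the exact asymptotics, which can be estimated from one training run. For ReLU networks of any depth we prove the law under low-temperature Gibbs sampling. We also prove a summed form for global minimizers with an arbitrarily small random perturbation of the penalty. The network results assume neither an invertible Hessian nor a unique maximum-margin solution.

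## 1 Introduction

Scaling laws usually describe a training set by its size alone. Covert et al. (2024) asked the finer question of how the value of one example changes as the rest of the dataset grows. Let $\psi_k(z)$ be the expected reduction in test loss from adding $z$ to $k$ random examples. They proposed the law

$$\psi_k(z)\approx \frac{c(z)}{k^{\alpha(z)}} \tag{1}$$

and found that it fits logistic regression, SVMs and MLPs. The exponent $\alpha(z)$ varied between points. For logistic regression it increased with the distance to the decision boundary.

This variation is what makes (1) interesting, because it means that the ranking of examples depends on the dataset size. It is also what their theory does not capture. Their expansions for regular M-estimators give the rates $k^{-1}$, $k^{-3/2}$ and $k^{-2}$, independently of the point, and do not control the expectation over datasets. They left open both a rigorous analysis of $\psi_k(z)$ and the cause of the differing exponents.

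We answer both questions for separable classification problems. The answer is

$$\alpha(z)=1+\max\{m(z),0\}, \tag{2}$$

where $m(z)$ is the normalized margin of $z$. For linear models, $m(z)$ is the signed distance from $z$ to the maximum-margin boundary, divided by the margin of the distribution.

The mechanism is simple. Fitting $k$ examples pushes the smallest margin up to about $\log k$. A correctly classified point then has margin about $m(z)\log k$, so its gradient has size about $k^{-m(z)}$. The gradient of the test loss has size about $1/k$. The difficulty is to show that the product of these sizes is attained. The two gradients interact through an ill-conditioned Hessian, and for ReLU networks the Hessian may not exist and the minimizer may jump when $z$ is added.

**Our contributions.** (1) For logistic regression in any Hilbert space, we determine $\psi_k(z)$ up to a factor $1+o(1)$. (2) For deep homogeneous networks, we prove (2) under Gibbs sampling at slowly decreasing temperature. For two-layer networks we also find the exponent at every fixed temperature, including the Bayesian posterior. (3) For global minimizers, we prove that the value of $z$ equals, to leading order, the rate at which further data lowers the cost of fitting $z$. This gives (2) in summed form. (4) For logistic regression, we show that one trained model consistently estimates every point's exponent.

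**Related work.** The quantities $\psi_k(z)$ underlie the Shapley-type data values of Ghorbani et al. (2020) and Kwon and Zou (2022). Recent asymptotic analyses by Liu et al. (2026) and Tamine et al. (2026) work in smooth regimes where contributions have the common scale $1/k$. Mao and Liu (2026) approximate contributions at each size by local expansions. Cui (2026) finds the law of leave-one-out influences for convex estimators in proportional dimension. To our knowledge, no earlier result gives a point-dependent exponent for $\psi_k(z)$.

Our proofs use several known ideas. Weakly regularized classifiers approach maximum-margin solutions (Rosset et al., 2003; Wei et al., 2019). Under gradient descent, an example's loss decays in training time at a rate set by its margin (Soudry et al., 2018). Our linear analysis starts from the influence function (Koh and Liang, 2017), and our Gibbs analysis uses the virial identity of statistical mechanics. Lemma A.2 is a variant of the stability argument for non-convex follow-the-perturbed-leader (Agarwal et al., 2019; Suggala and Netrapalli, 2020).

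## 2 The margin law for individual data points

A data point is $z=(x,y)$, and $\ell(\theta;z)$ is the cross-entropy loss of a model with parameters $\theta$. The dataset $\mathcal D=\{z_i\}_{i=1}^k$ is drawn i.i.d. from $P$, and the test loss is $\mathcal L(\theta)=\int\ell(\theta;z')\,dP(z')$. Writing $\theta_{\mathcal D}$ for the trained model, we set

$$\Delta(z,\mathcal D)=\mathcal L(\theta_{\mathcal D})-\mathcal L(\theta_{\mathcal D\cup\{z\}}),\qquad \psi_k(z)=\mathbb E\,\Delta(z,\mathcal D).$$

For a randomized learner, $\Delta$ is averaged over the learner's randomness. The point $z$ is arbitrary and need not lie in the support of $P$. Training is based on the objective

$$J_{\mathcal D}(\theta)=b\sum_{i=1}^k\ell(\theta;z_i)+\tfrac12\|\theta\|^2,$$

where $b>0$ does not depend on $k$. We consider two model classes, each with a margin function $q_\theta$ and a degree $h$.

- **Linear models.** Here $x$ and $\theta$ lie in a separable Hilbert space, $y=\pm1$, $q_\theta(z)=y\langle\theta,x\rangle$, $\ell=\log(1+e^{-q_\theta})$ and $h=1$. Kernel methods are included by taking $x$ to be the feature vector.
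- **Networks.** Here $x\in\mathbb R^n$, $\theta\in\mathbb R^d$, and there are $K$ classes. The logits $f_\theta(x)\in\mathbb R^K$ are locally Lipschitz in $(\theta,x)$ and satisfy $f_{r\theta}=r^hf_\theta$ for $r>0$, where $h\ge2$. The margin is $q_\theta(z)=f_\theta(x)_y-\max_{j\ne y}f_\theta(x)_j$. This includes depth-$h$ ReLU networks with biases in the first layer only.

We measure the distance between two points by $\|x-x'\|$ if their labels agree, and take it to be infinite otherwise.

**Assumption 2.1.**

1. $P$ has compact support $S$, and there are $c,p>0$ such that $P(B(z',r))\ge cr^p$ for all $z'\in S$ and $0<r\le1$.
2. The model separates $S$, meaning that $\Theta=\{u:\min_{z'\in S}q_u(z')\ge1\}$ is nonempty.

The first condition holds for finite pools, for densities bounded below on compact Lipschitz domains or compact manifolds, and for Lipschitz images of these. If the classes have disjoint supports in $\mathbb R^n$, the second holds for the Gaussian kernel and for sufficiently wide two-layer ReLU networks. Assumption 2.1 is in force throughout.

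Let $\rho=\min_{u\in\Theta}\|u\|>0$, and let $\Theta^*$ be the set of minimizers. These are the maximum-margin models. The **normalized margin** of $z$ is

$$m(z)=\min_{u\in\Theta^*}q_u(z).$$

We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. A statement such as $\psi_k=k^{-\alpha+o(1)}$ includes the assertion that $\psi_k>0$ for all large $k$. All proofs are in Appendix A.

### 2.1 Logistic regression

For linear models $\Theta^*$ is a single point. Let $\bar\theta_k$ minimize $bk\mathcal L(\theta)+\frac12\|\theta\|^2$, and let $\pi(\theta;z)=1/(1+e^{q_\theta(z)})$ be the probability assigned to the wrong label.

**Theorem 2.2.** *Consider a linear model with $\theta_{\mathcal D}=\arg\min J_{\mathcal D}$. For every $z$ with $m(z)\ne0$,*

$$\psi_k(z)=\big(m(z)+o(1)\big)\frac{\pi(\bar\theta_k;z)}{k}.$$

*In particular, $\psi_k(z)=k^{-1-m(z)+o(1)}$ if $m(z)>0$, and $\psi_k(z)\sim m(z)/k$ if $m(z)<0$.*

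Thus misclassified points are harmful and have exponent one. Correctly classified points are helpful, and their exponent grows linearly with their distance to the boundary. Of two such points, the closer one is eventually more valuable by a power of $k$.

The factor $k^{o(1)}$ cannot in general be replaced by a constant. Suppose that $x\in\mathbb R$ and $yx$ is uniform on $[1,2]$ under $P$, so that $m(z)=yx$. The first-order condition gives $\bar\theta_k\sim bke^{-\bar\theta_k}/\bar\theta_k$, and hence

$$\psi_k(z)\sim m\,\big(b^{-1}\log^2k\big)^{m}\,k^{-1-m}\qquad\text{for }m=yx>0.$$

In this example, the exponent of a random training point is uniform on $[2,3]$.

### 2.2 Deep networks at low temperature

Next we draw $\theta_{\mathcal D}$ from the density proportional to $e^{-\beta_kJ_{\mathcal D}}$, the equilibrium distribution of Langevin training. The same $\beta_k$ is used with and without $z$. Define

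$$m_\tau(z)=\min_{u\in\Theta}\Big\{q_u(z)_++\frac\tau2\big(\|u\|^2-\rho^2\big)\Big\}\quad(0<\tau<\infty),\qquad m_\infty(z)=m(z)_+.$$

**Theorem 2.3.** *Consider a network trained by Gibbs sampling. Suppose that $\tau_k=\beta_k(\log k)^{2/h-1}$ satisfies $\tau_k\to\tau\in(0,\infty]$ and $\tau_k=o(\log k/\log\log k)$.*

1. *If $m(z)>0$, then $m_\tau(z)>0$ and $\psi_k(z)=k^{-1-m_\tau(z)+o(1)}$.*
2. *If $q_u(z)<0$ for all $u\in\Theta^*$, then $\psi_k(z)=-k^{-1+o(1)}$.*

The schedule $\beta_k=\log k/(\log\log k)^2$ gives $\tau=\infty$ at every depth, and hence the exponent (2). For two-layer networks, a constant $\beta$ gives the exponent $1+m_\beta(z)$, and $\beta=1/b$ is the Bayesian posterior under a Gaussian prior. At finite $\tau$, a point can also be valuable because it rules out models of slightly larger norm that fit it less well.

### 2.3 Deep networks trained to global optimality

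At zero temperature the trained network can be discontinuous in the data. We therefore perturb the penalty. Draw $b$ uniformly from $[b_0,b_1]\subset(0,\infty)$ and, independently, draw $\xi$ uniformly from $[-\sigma,\sigma]^d$. The widths $b_1-b_0$ and $\sigma$ are fixed and positive, and may be arbitrarily small. For a finite measure $\mu$, let

$$F(\mu)=\min_\theta\Big\{\int\ell(\theta;z')\,d\mu(z')+\tfrac12\|\theta-\xi\|^2\Big\},$$

and let $\theta(\mu)$ be any measurable choice of minimizer. Identifying $\mathcal D$ with its counting measure, the learner returns $\theta(b\mathcal D)$. This is weight decay toward a small random initialization. The **cost of fitting $z$** at size $k$ is

$$G_k(z)=\mathbb E\,\frac{F(bkP+b\delta_z)-F(bkP)}{b}.$$

**Theorem 2.4.** *For a network trained in this way and every $z$, with $m=m(z)$,*

$$|\psi_k(z)|\le k^{-1-m_++o(1)},\qquad \psi_k(z)=G_k(z)-G_{k+1}(z)+O\big(k^{-3/2-m_++o(1)}\big).$$

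*If $m>0$, then $\sum_{j\ge k}\psi_j(z)=k^{-m+o(1)}$. If $m<0$, then $\sum_{j\le k}\psi_j(z)\to-\infty$. Consequently, whenever $m\neq0$,*

$$\limsup_{k\to\infty}\frac{\log|\psi_k(z)|}{\log k}=-1-m_+ .$$

The second formula is a reciprocity law: $z$ helps the population as much as one more sample from the population helps $z$. It turns a question about the response of a non-convex optimization problem into one about the learning curve of a single example.

## 3 Estimating the scaling law from one training run

Covert et al. (2024) fit (1) from repeated retraining with and without each point. In the setting of Theorem 2.2, one model suffices. Define

$$\hat m(z)=\frac{q_{\theta_{\mathcal D}}(z)}{\log k},\qquad \hat\alpha(z)=1+\hat m(z)_+,\qquad \hat\psi_k(z)=\frac{\hat m(z)\,\pi(\theta_{\mathcal D};z)}{k}.$$

**Corollary 3.1.** *In the setting of Theorem 2.2, let $\kappa=1/(p+3)$ and let $k$ be large. There is an event of probability at least $1-e^{-ck^\kappa}$, not depending on $z$, on which every fixed $z$ with $m(z)\ne0$ satisfies*

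$$\hat\alpha(z)=\alpha(z)+O\Big(\sqrt{\tfrac{\log\log k}{\log k}}\Big),\qquad \frac{\hat\psi_k(z)}{\psi_k(z)}\to1,\qquad \frac{\Delta(z,\mathcal D)}{\psi_k(z)}\to1 .$$

Each estimate needs one forward pass, with no test set and no Hessian.

## 4 Discussion

These results give the individualized scaling law a proof, a formula for its exponent, and a reason for the exponent's dependence on distance to the boundary. They have three main limitations.

First, they concern separable data with a positive margin, and convergence is logarithmically slow. Under (2), points in the support of $P$ have $\alpha\ge2$. The exponents measured by Covert et al. (2024), on noisy data at modest $k$, are mostly between $1$ and $1.5$. Our theorems reproduce the observed dependence on distance, but not that numerical range.

Second, the network results describe Gibbs samples and global minimizers, not a finite run of a particular optimizer.

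Third, for global minimizers we prove the upper bound at every $k$ but the lower bound only after summation. Whether the limit superior in Theorem 2.4 is always a limit remains open.

## A Proofs

### A.1 Preliminaries

Fix $z$, write $m=m(z)$ and $t=\log k$, and take $k$ large. The constants $c,C>0$ may change between lines and do not depend on $k$ or $\mathcal D$. Let $\mathcal L_{\mathcal D}$ be the average training loss. For a sufficiently large constant $M$, define

$$\Omega=\{\theta:\ \|\theta\|\le Mt,\ \ k\mathcal L(\theta)\le Mt^2\}.$$

The loss and the margin are related by

$$\log(1+e^{-q})\le\ell\le\log(1+Ke^{-q}),$$

with $K=2$ for linear models. The gradient of $\ell$ with respect to the logits has $\ell_1$-norm $2(1-e^{-\ell})\le2\ell$. By homogeneity, it follows that

$$\log\ell(\theta;z')\text{ is }O(t^h)\text{-Lipschitz in }\theta\text{ and in }z'\text{, for }\|\theta\|\le Mt,\ z'\in S\cup\{z\}. \tag{3}$$

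We often combine this with $|A-B|\le\max(A,B)\,|\log A-\log B|$.

**Lemma A.1.** *Let $\kappa=1/(p+3)$. With probability at least $1-e^{-ck^\kappa}$, the dataset is **typical**, meaning that (a) and (b) hold.*

(a) *Every Hilbert-valued $g$ on $S$ satisfies $\|\frac1k\sum_ig(z_i)-\int g\,dP\|\le2k^{-\kappa}(\sup\|g\|+\operatorname{Lip}g)$.*

(b) *If $\|\theta\|\le Mt$, then $\mathcal L_{\mathcal D}(\theta)=(1+O(t^hk^{-\kappa}))\mathcal L(\theta)$.*

*Moreover, there is $T=t-O(\log t)$ such that every $\theta\in\Omega$ satisfies*

$$\max_{z'\in S}\ell(\theta;z')\le t^C/k,\qquad \theta/T^{1/h}\in\Theta. \tag{4}$$

*Proof.* Put $r=k^{-\kappa}$, and partition $S$ into the Voronoi cells of a maximal $r$-separated subset. Each cell has diameter at most $2r$ and probability at least $c(r/3)^p$, so there are $O(r^{-p})$ cells. By the Chernoff bound, all empirical cell frequencies are within a factor $1\pm r$ of their means, except with probability $Cr^{-p}e^{-ckr^{p+2}}$. Since $kr^{p+2}=k^\kappa$, this has the stated order. Comparing averages cell by cell gives (a), and together with (3) it gives (b).

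By (3), $\ell(\theta;\cdot)$ is at least a constant multiple of its maximum on a ball of radius $t^{-h}$ around a maximizer. Hence $\max_S\ell\le Ct^{hp}\mathcal L(\theta)\le t^C/k$. This forces $\min_Sq_\theta\ge t-C\log t$, and homogeneity gives (4). ∎

Atypical datasets can be ignored. For any dataset, comparison with $\theta=0$ shows that our minimizers have norm $O(\sqrt k)$. Comparison with the unit ball shows that our Gibbs measures have Gaussian tails beyond radius $O(\sqrt k)$. So $|\Delta|\le k^C$ always, and an event of probability $O(e^{-t^2})$ contributes less than any power of $k$ to $\psi_k$. From now on $\mathcal D$ is typical, and all estimates are uniform over such datasets.

### A.2 Proof of Theorem 2.2 and Corollary 3.1

Write $X_i=y_ix_i$, $X_z=yx$ and $\Theta^*=\{u\}$. For $a\in[0,b]$, let $\theta_a$ minimize $J_{\mathcal D}+a\ell(\cdot;z)$. All estimates below are uniform in $a$.

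**Step 1: locating the minimizer.** Comparison with $tu$ shows that the minimum value is at most $\frac12\rho^2t^2+O(t)$. Hence $\theta_a\in\Omega$ and $\|\theta_a\|^2\le\rho^2t^2+O(t)$. By (4), $\theta_a/T$ lies in the convex set $\Theta$. Since $u$ is the point of $\Theta$ nearest the origin, $\langle\theta_a,u\rangle\ge T\rho^2$. Therefore

$$\|\theta_a-tu\|^2=O(t\log t),\qquad \rho T\le\|\theta_a\|\le\rho t+O(1). \tag{5}$$

The same argument applies to $\bar\theta_k$. In particular, $\pi(\bar\theta_k;z)=k^{-m+o(1)}$ if $m>0$, and $\pi(\bar\theta_k;z)\to1$ if $m<0$.

**Step 2: the gradient weights concentrate on the margin.** Define

$$\nu=b\sum_i\pi(\theta_a;z_i)\,\delta_{X_i},\qquad g=\int X\,d\nu=-bk\nabla\mathcal L_{\mathcal D}(\theta_a),\qquad s(X)=\langle u,X\rangle-1.$$

Note that $s\ge0$ on the support of $\nu$. Write $|\nu|$ for the total mass. The first-order condition gives $g=\theta_a+O(1)$. Since $(q-t)_+e^{-q}\le1/k$ for every $q$, we obtain from (5) that

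$$t|\nu|+b\ \ge\ \langle\theta_a,g\rangle\ \ge\ \rho^2t^2-O(t\log t).$$

On the other hand,

$$|\nu|+\int s\,d\nu=\langle u,g\rangle\le\rho^2t+O(1).$$

Together these give $|\nu|=\rho^2t+O(\log t)$ and $\int s\,d\nu=O(\log t)$.

If $s(X_i)>t^{-1/3}$, then (5) gives $\langle\theta_a,X_i\rangle\ge t+t^{2/3}/2$. Such points have total $\nu$-mass at most $be^{-t^{2/3}/2}$. As $s$ is bounded,

$$\int s^2\,d\nu\le O(t^{-1/3}\log t)+o(1)\to0. \tag{6}$$

**Step 3: inverting the Hessian.** Let $H_0=I+\int X\otimes X\,d\nu$. The vector $v=H_0^{-1}g$ minimizes $\|v\|^2+\int(1-\langle v,X\rangle)^2\,d\nu$. Comparing with $u$, and using (6) and Jensen's inequality, gives

$$\|v\|^2+|\nu|\big(1-\langle v,g/|\nu|\rangle\big)^2\le\rho^2+o(1).$$

Now $|\nu|\to\infty$ and $g/|\nu|\to u/\rho^2$. Hence $\langle v,u\rangle\to\rho^2$ and $\|v\|^2\le\rho^2+o(1)$, so $v\to u$.

The Hessian $H\succeq I$ of the objective at $\theta_a$ differs from $H_0$ in two ways. The weight of $X_i$ is multiplied by $1-\pi(\theta_a;z_i)=1-O(t^C/k)$. There is also a term from $z$, of norm $O(e^{-|q_{\theta_a}(z)|})$, which vanishes by (5) because $m\ne0$. Thus $\|H-H_0\|\to0$, and

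$$H^{-1}g=v+H^{-1}(H_0-H)v\to u. \tag{7}$$

**Step 4: integrating along the path.** For $\theta\in\Omega$, the map $z'\mapsto\nabla\ell(\theta;z')$ is bounded and Lipschitz on $S$ with constants $t^C/k$. By Lemma A.1(a),

$$bk\|\nabla\mathcal L(\theta)-\nabla\mathcal L_{\mathcal D}(\theta)\|\le t^Ck^{-\kappa}. \tag{8}$$

The implicit function theorem gives $d\theta_a/da=\pi(\theta_a;z)H^{-1}X_z$. By (7), (8) and the symmetry of $H$,

$$\Delta(z,\mathcal D)=-\int_0^b\Big\langle\nabla\mathcal L(\theta_a),\frac{d\theta_a}{da}\Big\rangle da=\frac1{bk}\int_0^b\pi(\theta_a;z)\big(m+o(1)\big)\,da.$$

Strong convexity and (8) give $\|\theta_0-\bar\theta_k\|\le\|\nabla J_{\mathcal D}(\bar\theta_k)\|\to0$. If $m>0$, then also $\|d\theta_a/da\|\to0$, so $\pi(\theta_a;z)\sim\pi(\bar\theta_k;z)$. If $m<0$, both probabilities tend to one. In either case

$$\Delta(z,\mathcal D)=(m+o(1))\,\pi(\bar\theta_k;z)/k.$$

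Taking expectations proves the theorem. The corollary follows from this display, from $\pi(\theta_0;z)\sim\pi(\bar\theta_k;z)$, and from (5). ∎

### A.3 Proof of Theorem 2.3

Write $\beta=\beta_k$ and $q=q_\theta(z)$. The hypotheses imply $c\le\beta\le t^2$ and $\tau_k\log t=o(t)$.

The minimum defining $m_\tau$ is attained, so $m>0$ implies $m_\tau>0$. The function $\tau\mapsto m_\tau$ is concave, and hence continuous on $(0,\infty)$. It is also continuous at $\infty$, because its minimizers accumulate only in $\Theta^*$ as $\tau\to\infty$.

Define

$$U=\tfrac\beta2\big(\|\theta\|^2-\rho^2t^{2/h}\big),\qquad w=1-e^{-\beta b\ell(\theta;z)},$$

$$V_0=U+\beta bk\mathcal L_{\mathcal D},\qquad V_1=V_0-\log w,\qquad V_2=V_0+\beta b\ell(\theta;z).$$

Let $Z_i=\int e^{-V_i}d\theta$, and let $\langle\cdot\rangle_i$ denote expectation under $e^{-V_i}/Z_i$. Measure $0$ is the learner without $z$, and measure $2$ is the learner with $z$. Since $e^{-V_2}=(1-w)e^{-V_0}$,

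$$\Delta(z,\mathcal D)=\langle\mathcal L\rangle_0-\langle\mathcal L\rangle_2=\frac{\langle w\rangle_0}{1-\langle w\rangle_0}\big(\langle\mathcal L\rangle_1-\langle\mathcal L\rangle_0\big). \tag{9}$$

**Step 1: Laplace estimates.** Put $W_0=U$, $W_1=U+q_+$, $I_0=0$ and $I_1=m_\tau$. We claim that for $i=0,1$,

$$Z_i=e^{-tI_i+o(t)},\qquad \langle W_i\rangle_i=tI_i+o(t). \tag{10}$$

Because $w$ is comparable to $\min(1,\beta b\ell)$, we have $-\log w=q_++O(\log t)$ uniformly in $\theta$. In particular, $V_i\ge W_i-O(\log t)$.

To bound $Z_i$ from below, choose $u\in\Theta^*$ if $i=0$. If $i=1$, choose $u$ attaining $m_\tau$, taking $u\in\Theta^*$ when $\tau=\infty$. Consider the ball of radius $t^{-h-3}$ around $(t+3\log t)^{1/h}u$. On it,

$$k\mathcal L_{\mathcal D}=O(t^{-3}),\qquad q=tq_u(z)+O(\log t),\qquad U=\tfrac12\tau_kt\big(\|u\|^2-\rho^2\big)+o(t).$$

The ball has volume $t^{-O(1)}$, so $Z_i\ge e^{-tI_i-o(t)}$. The ball for $i=0$ also gives $Z_2\ge e^{-C\beta t}$.

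Outside $\Omega$, Lemma A.1(b) gives $V_i\ge V_0\ge c\beta(t^2+\|\theta\|^2)$. Thus, under all three measures, $\Omega^c$ contributes $O(e^{-ct^2})$ to the expectation of any function bounded by $k^C(1+\|\theta\|)^C$. We discard these contributions below.

On $\Omega$, write $\theta=T^{1/h}u'$ with $u'\in\Theta$, using (4). Then

$$U=T\cdot\tfrac12\beta T^{2/h-1}\big(\|u'\|^2-\rho^2\big)-O(\tau_k\log t),\qquad q_+=Tq_{u'}(z)_+.$$

Since $\beta T^{2/h-1}\to\tau$, it follows that $W_i\ge tI_i-o(t)$ on $\Omega$. The volume of $\Omega$ is at most $t^C$, which gives the matching upper bound on $Z_i$. For each $\varepsilon>0$, the part of $\Omega$ where $W_i\ge t(I_i+\varepsilon)$ then has probability at most $e^{-\varepsilon t+o(t)}$. As $|W_i|\le t^C$ on $\Omega$, claim (10) follows.

**Step 2: radial derivatives.** Let $\mathcal Rg(\theta)=\frac{d}{dr}g(r\theta)|_{r=1}$. By homogeneity, our functions are smooth along rays even when the network is not differentiable. Differentiating $\int e^{-V_i(r\theta)}d\theta=r^{-d}Z_i$, which the Gaussian tails permit, gives the virial identity

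$$\langle\mathcal RV_i\rangle_i=d. \tag{11}$$

For any data point, direct differentiation gives

$$\mathcal R\ell=-h(1-e^{-\ell})\,\bar q,$$

where $\bar q$ is the average of the gaps $f_y-f_j$, $j\ne y$, with weights proportional to $e^{f_j-f_y}$. It lies between the point's margin and that margin plus $K$.

On $\Omega$, training points with margin at most $t+4\log t$ satisfy $(1-e^{-\ell})\bar q=(t+O(\log t))\ell$, by (4). The other training points contribute $O(t^{-3})$ in total to the sums of $\ell\bar q$ and $t\ell$. With Lemma A.1(b), this gives

$$\mathcal R(k\mathcal L_{\mathcal D})=-h\big(t+O(\log t)\big)k\mathcal L+O(t^{-3})\quad\text{on }\Omega. \tag{12}$$

For the point $z$ we have $-\mathcal R\log w=h\omega\bar q$, where

$$\omega=\frac{\beta b(1-e^{-\ell})}{e^{\beta b\ell}-1}\le\min(1,1/\ell).$$

If $q\le0$, then $|\bar q|\le\ell+K$, so $\omega\bar q=O(1)$. If $0\le q\le\sqrt t$, then $\omega\bar q=O(\sqrt t)$. If $q\ge\sqrt t$, then $1-\omega=O(\beta\ell)$, so $\omega\bar q=q+O(1)$. Therefore, uniformly in $\theta$,

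$$-\mathcal R\log w=hq_++O(\sqrt t). \tag{13}$$

**Step 3: correctly classified points.** Substitute (12) and (13) into (11), and use $\beta\|\theta\|^2=\tau_k\rho^2t+2U$. For $i=0,1$ this gives

$$h\big(t+O(\log t)\big)\beta bk\langle\mathcal L\rangle_i=\tau_k\rho^2t+\langle2U+i\,hq_+\rangle_i+o(t). \tag{14}$$

By (10), the expectation on the right is $o(t)$ for $i=0$. For $i=1$, it lies between $2tm_\tau-o(t)$ and $htm_\tau+o(t)$, because $h\ge2$ and $U\ge-o(t)$ on $\Omega$.

Divide (14) by $h(t+O(\log t))$ and subtract the two cases. The terms $\tau_k\rho^2/h$ cancel, up to an error $O(\tau_k\log t/t)=o(1)$. We obtain

$$\tfrac2hm_\tau-o(1)\ \le\ \beta bk\big(\langle\mathcal L\rangle_1-\langle\mathcal L\rangle_0\big)\ \le\ m_\tau+o(1).$$

Also $\langle w\rangle_0=Z_1/Z_0=k^{-m_\tau+o(1)}$. When $m>0$, substituting these estimates in (9) proves part 1.

**Step 4: misclassified points.** Suppose that $q_u(z)<0$ on $\Theta^*$. Since $\Theta$ is closed and the norm is coercive, there is $\delta>0$ such that

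$$\|u\|^2+hb\,q_u(z)_-\ge\rho^2+\delta\quad\text{for all }u\in\Theta.$$

The formula for $\mathcal R\ell$ gives $\mathcal R\ell(\theta;z)\ge hq_--C$. Apply (11) with $i=2$, together with (12), (4) and $T\ge T^{2/h}$:

$$h\big(t+O(\log t)\big)bk\langle\mathcal L\rangle_2\ \ge\ \langle\|\theta\|^2+hb\,q_-\rangle_2-C\ \ge\ (\rho^2+\delta-o(1))\,t^{2/h}.$$

By (14), the corresponding quantity for $i=0$ is $(\rho^2+o(1))t^{2/h}$. Hence $-\Delta\ge ct^{2/h-1}/k$. The definition of $\Omega$ gives $-\Delta\le Ct^2/k$, which proves part 2. ∎

### A.4 Proof of Theorem 2.4

We first show that a random linear term stabilizes global minimizers in expectation.

**Lemma A.2.** *Let $\Phi_0,\Phi_1$ be continuous on a compact set $A\subset\mathbb R^d$ contained in the ball of radius $R$ about the origin. Suppose that $\chi=\Phi_1-\Phi_0$ satisfies*

$$|\chi(\theta)-\chi(\theta')|\le\Lambda(\|\theta-\theta'\|+\varepsilon)\quad\text{on }A,$$

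*where $\Lambda>0$ and $\varepsilon\ge0$. Let $\theta_i(\xi)$ minimize $\Phi_i(\theta)-\langle\xi,\theta\rangle$ over $A$. If $\xi$ is uniform on $Q=[-\sigma,\sigma]^d$, then*

$$\mathbb E\|\theta_0(\xi)-\theta_1(\xi)\|\le C_dR\Lambda/\sigma+\varepsilon.$$

*Proof.* Put $r=2d\Lambda$. For a coordinate $j$, let $\theta^\pm=\theta_0(\xi\pm re_j)$ and $\delta_j=\max_\pm\|\theta^\pm-\theta_0(\xi)\|$. Adding the optimality inequalities for $\theta^\pm$ and $\theta_1=\theta_1(\xi)$ gives

$$\pm r(\theta_1-\theta^\pm)_j\le\chi(\theta^\pm)-\chi(\theta_1)\le\Lambda(\|\theta^\pm-\theta_1\|+\varepsilon).$$

Writing $\theta_0=\theta_0(\xi)$, we get

$$|(\theta_1-\theta_0)_j|\le\delta_j+\frac{\delta_j+\|\theta_1-\theta_0\|+\varepsilon}{2d}.$$

Summing over $j$ yields $\|\theta_1-\theta_0\|\le3\sum_j\delta_j+\varepsilon$.

It remains to show that $\mathbb E\delta_j\le C_dRr/\sigma$. This is immediate for $r>\sigma$, so let $r\le\sigma$. The function $\phi(\xi)=\max_{\theta\in A}\{\langle\xi,\theta\rangle-\Phi_0(\theta)\}$ is convex and $R$-Lipschitz, and $\theta_0=\nabla\phi$ almost everywhere. If $\phi$ is smooth, then its Hessian is positive semidefinite, and the divergence theorem gives

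$$\int_Q\|\nabla\phi(\xi\pm re_j)-\nabla\phi(\xi)\|\,d\xi\le r\int_{2Q}\operatorname{tr}\nabla^2\phi\le rR\,|\partial(2Q)|.$$

The general case follows by mollification. Dividing by the volume of $Q$ finishes the proof. ∎

We now prove the theorem. Call $\mu$ a *base measure* if it equals $b\mathcal D$, or $bsP$ for some $s\in[k,k+1]$, with $b\in[b_0,b_1]$. Let $0\le a\le b_1$. Comparison with $t^{1/h}u$ for $u\in\Theta^*$ shows that $F(\mu+a\delta_z)=O(t)$. So every $\theta(\mu+a\delta_z)$ lies in $\Omega$.

**Step 1: locating near-minimizers.** Fix a constant $N$. Suppose that the objective for a base measure $\mu$, evaluated at $\theta$, is at most $F(\mu)+N$. Then $\theta\in\Omega$, and for every $u\in\Theta^*$,

$$\tfrac12\|\theta\|^2-\langle\xi,\theta\rangle\le\tfrac12\rho^2t^{2/h}-t^{1/h}\langle\xi,u\rangle+O(1).$$

It follows that $\|\theta\|\le\rho t^{1/h}+O(1)$. By (4), $\theta/T^{1/h}\in\Theta$, and so

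$$\|\theta\|^2\ge\rho^2t^{2/h}-O(t^{2/h-1}\log t).$$

Since $\Theta$ is closed and $h>1$, these bounds give, uniformly,

$$\operatorname{dist}(\theta/t^{1/h},\Theta^*)\to0,\qquad \langle\xi,\theta/t^{1/h}\rangle\ge\max_{u\in\Theta^*}\langle\xi,u\rangle-o(1). \tag{15}$$

We draw two conclusions about all such $\theta$.

(i) We have $q_\theta(z)\ge(m-o(1))t$.

(ii) For each $\varepsilon>0$, there is a set $Q_\varepsilon\subset Q$ of positive measure, not depending on $N$ or $k$, such that $q_\theta(z)\le(m+\varepsilon)t$ whenever $\xi\in Q_\varepsilon$ and $k$ is large.

The first is immediate from (15). For the second, let $u_z\in\Theta^*$ attain $m$. Take $Q_\varepsilon$ to be the set where $\sigma/2\le\|\xi\|\le\sigma$ and $\|\rho\xi/\|\xi\|-u_z\|\le\delta$. All of $\Theta^*$ lies on the sphere of radius $\rho$, so (15) forces $\|\theta/t^{1/h}-u_z\|\le2\delta+o(1)$. A small enough $\delta$ gives (ii).

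If $m>0$, then (i) gives $F(\mu+a\delta_z)\le F(\mu)+a\ell(\theta(\mu);z)\le F(\mu)+1$. So (i) and (ii) also apply to $\theta(\mu+a\delta_z)$. If $m\le0$, we use only that $\ell(\theta;z)\le t^C$ on $\Omega$. In both cases, all minimizers $\theta(\mu+a\delta_z)$ lie in the compact set

$$A=\{\theta\in\Omega:\ell(\theta;z)\le\eta\}$$

for a deterministic $\eta=k^{-m_++o(1)}$.

**Step 2: stability.** By (3) and (4), the function $\ell(\cdot;z')$ is $(t^C/k)$-Lipschitz on $\Omega$ for every $z'\in S$. Likewise, $\ell(\cdot;z)$ is $t^C\eta$-Lipschitz on $A$.

Take an $(e^{-t^2}/k)$-net of $\Omega$, which has $e^{O(t^2)}$ points. Apply Hoeffding's inequality to each pair of net points and take a union bound. With probability at least $1-e^{-t^2}$, the function $E=k(\mathcal L_{\mathcal D}-\mathcal L)$ satisfies

$$|E(\theta)-E(\theta')|\le t^Ck^{-1/2}\big(\|\theta-\theta'\|+e^{-t^2}\big)\quad\text{for all }\theta,\theta'\in\Omega. \tag{16}$$

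We assume this event from now on. Lemma A.2, applied on $A$ with $R=Mt$, gives

$$\mathbb E_\xi\|\theta(b\mathcal D)-\theta(b\mathcal D+b\delta_z)\|\le t^C\eta, \tag{17}$$

$$\mathbb E_\xi\|\theta(b\mathcal D+a\delta_z)-\theta(bsP+a\delta_z)\|\le t^Ck^{-1/2}\qquad(s\in[k,k+1]). \tag{18}$$

Since $\mathcal L$ is $(t^C/k)$-Lipschitz on $\Omega$, (17) implies

$$|\Delta(z,\mathcal D)|\le t^C\eta/k. \tag{19}$$

This proves the first assertion of the theorem.

**Step 3: reciprocity.** For $\lambda\in\{\mathcal D,sP\}$, define

$$B(\lambda)=\mathbb E_{b,\xi}\int\big[\ell(\theta(b\lambda);z')-\ell(\theta(b\lambda+b\delta_z);z')\big]\,d\lambda(z').$$

By (16) and (17),

$$k\Delta(z,\mathcal D)=B(\mathcal D)+O(t^C\eta k^{-1/2}). \tag{20}$$

The function $F$ is a minimum of affine functions of the measure, so it is concave. Along a line of measures $\mu+r\mu'$, it has supergradient $\int\ell(\theta(\mu+r\mu');z')\,d\mu'(z')$, and it is the integral of this supergradient. Applying this in the direction $\delta_z$ gives

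$$\Gamma_\lambda(b):=F(b\lambda+b\delta_z)-F(b\lambda)=\int_0^b\ell(\theta(b\lambda+a\delta_z);z)\,da. \tag{21}$$

Applying it in the variable $b$ to the two terms of $\Gamma_\lambda(b)$ gives

$$(b_1-b_0)B(\lambda)=\mathbb E_\xi\Big[\int_{b_0}^{b_1}\ell(\theta(b\lambda+b\delta_z);z)\,db-\Gamma_\lambda(b_1)+\Gamma_\lambda(b_0)\Big].$$

By (21), the right side involves only losses of the single point $z$, evaluated at minimizers in $A$. The Lipschitz bound for $\ell(\cdot;z)$ and (18) therefore give

$$B(\mathcal D)=B(sP)+O(t^C\eta k^{-1/2}). \tag{22}$$

Combining (19), (20) and (22), we obtain, for every $s\in[k,k+1]$,

$$\Delta(z,\mathcal D)=\mathbb E_{b,\xi}\big[\mathcal L(\theta(bsP))-\mathcal L(\theta(bsP+b\delta_z))\big]+O(t^C\eta k^{-3/2}).$$

Integrate over $s\in[k,k+1]$, using the supergradient formula in the direction $bP$. The main term becomes $G_k(z)-G_{k+1}(z)$. Averaging over $\mathcal D$ proves the second assertion.

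**Step 4: summation.** Suppose that $m>0$. By (21) with $\lambda=kP$, we have $G_k\le\eta$. By (ii), we have $G_k\ge c_\varepsilon k^{-m-\varepsilon}$ for every $\varepsilon>0$ and all large $k$. Thus $G_k=k^{-m+o(1)}$, and telescoping gives

$$\sum_{j\ge k}\psi_j(z)=G_k+O(k^{-1/2-m+o(1)})=k^{-m+o(1)}.$$

Suppose that $m<0$. Fix $\varepsilon<|m|$ and any constant $N$, and let $\xi\in Q_\varepsilon$. If $\Gamma_{kP}(b)\le N$, then $\theta(bkP+b\delta_z)$ is within $N$ of optimal for the base measure $bkP$, and its loss on $z$ is at most $N/b_0$. For large $k$ this contradicts (ii). Since $\Gamma_{kP}\ge0$ for every $\xi$ and $N$ is arbitrary, $G_k\to\infty$. The error terms are summable, so

$$\sum_{j\le k}\psi_j(z)=-G_{k+1}+O(1)\to-\infty.$$

In either case, a bound $|\psi_k(z)|\le k^{-1-m_+-\varepsilon}$ for all large $k$ would contradict the sum just computed. Together with (19), this identifies the limit superior. ∎
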